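\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\tr{^{\mathsf T}}
\DeclareMathOperator\diag{diag}
\begin{document}

\title{Stable Rational Interpolation in Time Nearly Linear\\ in the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van der Hoeven \cite{vdH} and Bui \cite{Bui} multiply floating-point polynomials
stably in nearly linear time, by first finding a good scaling of the coefficients.
We prove a result of this kind for rational interpolation, the problem that the
fast Euclidean algorithm solves in exact arithmetic. The input consists of $n$
distinct complex nodes in $p$-bit fixed point, nonzero $p$-bit floating-point
values, and degrees $m+k=n-1$. In $n\,p^{O(1)}$ bit operations, and with probability
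at least $1-2^{-p}$, our algorithm finds a rational function of type $(m,k)$, in
Lagrange form, that matches every value to relative error $2^{-p}$. Nothing is
assumed about the arrangement of the nodes or the conditioning of the problem.

The scaling comes from an algorithm for approximate weighted Fekete points, built on
convex min-plus convolution. It also yields weighted least-squares polynomials of
any degree on real fixed-point nodes, with the same time and probability bounds.
\end{abstract}

\section{Introduction}

Most fast algorithms for polynomials are fast only if arithmetic is exact. On
floating-point data, their known error analyses ask for a working precision at least
proportional to the degree, and the cost becomes quadratic. This obstacle has been
removed for multiplication \cite{vdH,Bui}, and for evaluation and well-conditioned
root finding \cite{Moroz,IM}. Here we remove it for rational interpolation.

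We count bit operations on a random access machine with random bits. Let $p\ge2$. A
\emph{$p$-bit float} is a number $(a+b\sqrt{-1})\,2^e$, where $a,b,e$ are integers of
absolute value less than $2^p$. The \emph{nodes} $z_1,\dots,z_n$ are distinct Gaussian
integers with real and imaginary parts in $[0,2^p)$. Up to an affine change of
variable, these are arbitrary distinct $p$-bit fixed-point numbers. The problem is
the following.
\begin{quote}
Given the nodes, nonzero $p$-bit floats $y_1,\dots,y_n$, and integers $m,k\ge0$ with
$m+k=n-1$, find polynomials $u,v$ with $\deg u\le m$ and $\deg v\le k$ such that, for
every $i$,
\begin{equation}\label{goal}
v(z_i)\ne0\quad\text{and}\quad
\Bigl|\frac{u(z_i)}{v(z_i)}-y_i\Bigr|\le2^{-p}|y_i|.
\end{equation}
\end{quote}
We solve it in time $n\,p^{O(1)}$, with failure probability at most $2^{-p}$ on every
input. For $p=O(\log n)$ the time is $n\log^{O(1)}n$. The output is in Lagrange form:
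$u$ is given by its values at $m+1$ of the nodes, and $v$ by its values at $k+1$ of
them. These values are $O(p)$-bit floats, and \eqref{goal} holds for the polynomials
that they define exactly.

Over a field, the fast Euclidean algorithm interpolates in $n\log^{O(1)}n$ operations
\cite[Section~5.8 and Chapter~11]{GG}. Numerical methods instead use dense linear
algebra \cite{PGD}, or structured elimination with pivoting, which takes $O(n^2)$
operations \cite{GKO}. To our knowledge, no algorithm with subquadratic bit complexity
was known to give even a small absolute error at arbitrary complex nodes.

Once the nodes have been divided between $u$ and $v$, the problem becomes a linear
system with a Cauchy-like matrix. In the easy case the entries of this matrix are at
most $2^{O(p)}$, and fixed-point arithmetic is enough. For equally spaced nodes,
values of modulus one and $m=k$, we reach this case by assigning the nodes
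alternately. If we give the left half to $u$ and the right half to $v$, the entries
are exponentially large in $n$. In general, a good division depends both on the
geometry of the nodes and on the exponents of the values. Pivoting looks for it one
node at a time. Our main contribution is to find it in advance, in nearly linear time.

The main algorithm is in Section~\ref{sec:algorithm}. Theorem~\ref{thm:accuracy}
proves its accuracy, and Theorem~\ref{thm:time} bounds its running time. The results
on Fekete points and least squares are Theorems~\ref{thm:select} and~\ref{thm:ls}.
Section~\ref{sec:overview} explains how the pieces fit together.

\section{Notation}

\begin{table}[h]
\centering
\begin{tabular}{cl}
Symbol & Meaning\\ \hline
$z_i$, $y_i$ & nodes and values\\
$p$, $P$ & input precision and working precision, in bits\\
$S$, $T$, $o$ & nodes of $v$ only, nodes of $u$ only, the shared node\\
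$h_i$, $U_i$ & logarithmic weight and potential at $z_i$\\
$E$, $E_s$ & logarithmic energy, and tree energy for the shift $s$\\
$w_i$, $t_i$, $\varphi_i$ & coefficients and unknowns of the interpolation system\\
$G$, $H$ & generators of a Cauchy-like matrix
\end{tabular}
\caption{Notation.}
\end{table}

All implied constants are absolute. We constantly use that $n\le4^p$ and that
$1\le|z_i-z_j|\le2^{p+1}$ for $i\ne j$. Norms of vectors and matrices are Euclidean
and spectral. The product $G_i\cdot H_j$ of two rows is bilinear, without conjugation.

For a set $S$ of indices, let $\ell_S(z)=\prod_{j\in S}(z-z_j)$, and let $\mathbf 1_S$
be its indicator vector. We write $\ell$ for the product over all nodes. For
$x\in\R^n$, let $x(S)=\sum_{j\in S}x_j$. When numbers $h_1,\dots,h_n$ are given, the
\emph{potential} of $x$ at $z_i$ is
\[
U_i(x)=h_i+\sum_{j\ne i}x_j\ln|z_i-z_j|.
\]

A \emph{shift} is a Gaussian integer $s$ with both parts in $[0,2^p)$. A \emph{cell} of
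level $l\ge0$ is a square of $2^l\times2^l$ lattice points $z$ on which
$\lfloor(z+s)/2^l\rfloor$ is constant, the floor being taken in each coordinate. A
single cell of level $p+1$ contains all the nodes. We store only nonempty cells, and
use the same letter for a cell and for the set of indices of its nodes. Unless a
shift is mentioned, $s=0$.

\section{Prior works}

Arithmetic, logarithms and exponentials to $P$ bits take time $P^{O(1)}$ \cite{BZ}. We
also borrow the following ideas.
\begin{itemize}
\item The overall plan is that of \cite{vdH,Bui}: solve a convex problem on the
exponents, rescale, and run a fast fixed-point algorithm. Bui makes the role of
min-plus convolution in this plan explicit.
\item Our convex problem is a finite form of the constrained energy problem of
Rakhmanov \cite{Rakh} and Dragnev and Saff \cite{DS}. The linear system of
Section~\ref{sec:overview} is a discrete Riemann--Hilbert problem \cite{Borodin,BKMM}.
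In the asymptotic theory of such problems it is standard to divide the nodes
according to an equilibrium measure, and to use the determinant identity of
Lemma~\ref{lem:lower}. Equilibrium measures for smooth weights on the line have also
been used numerically \cite{TTO}.
\item The recursion in Section~\ref{sec:scaled} is the known divide-and-conquer
inversion of Cauchy-like matrices \cite{OP,JM}. Its error analysis is in the spirit of
\cite{DDH}.
\item Random perturbation as a substitute for pivoting is studied in \cite{SST}.
Lemma~\ref{lem:random} is a complex symmetric relative of the two-site resolvent
bound of Aizenman and Molchanov \cite{AM}.
\item We use randomly shifted quadtrees \cite{Arora} and Beck--Fiala rounding
\cite{BF}. Chen, Peng and Wang \cite{CPW} use tree-based preconditioners for a
constrained quadratic problem on graphs.
\end{itemize}

Among earlier numerical results, the closest are the nearly linear solvers for
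Cauchy-like systems whose nodes lie on a line or circle \cite{CGSXZ,Pan}. They rely on
the low numerical rank of off-diagonal blocks, which fails for nodes that fill a
region of the plane. The bit complexity bounds of \cite{PT} allow arbitrary nodes,
but use a precision at least proportional to $n$.

We need a simple form of the multipole method \cite{GR}.

\begin{lemma}\label{lem:fmm}
Let $P\ge p$, let $J'\subseteq J$ be sets of indices, let $|q_j|\le2^P$, and let
$2^{-P}\le|\eta|\le1/8$. In time $|J|P^{O(1)}$ we can compute, for all $i\in J$,
\[
\sum_{j\in J}\frac{q_j}{z_i-z_j-\eta},\qquad
\sum_{j\in J\setminus\{i\}}q_j\ln|z_i-z_j|,\qquad
\prod_{j\in J'\setminus\{i\}}(z_i-z_j),
\]
with absolute error $2^{-P}$ in the sums and relative error $2^{-P}$ in the product.
\end{lemma}
\begin{proof}
Call two cells of one level \emph{near} if they coincide or are neighbours, diagonally
included. Pairs that are near at level $0$ are handled directly. Any other pair has a
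unique level at which its cells are not near but their parents are. For each $i$, this
groups the remaining $j$ into at most $27$ cells per level.

If such a cell has centre $c$, then $|z_j-c|\le\frac12|z-c|$ for both $z=z_i$ and
$z=z_i-\eta$. Expand $1/(z-z_j)$ and $\ln\frac{z-z_j}{z-c}$ in powers of
$(z_j-c)/(z-c)$, keeping $O(P)$ terms. The required power sums are computed once per
cell. For the second sum, treat the real and imaginary parts of $q$ separately and
take real parts of the expansions. For the product, exponentiate.
\end{proof}

\section{Related problems}

Given weights $e^{h_i}$, a set of \emph{weighted Fekete points} is a set $S$ of $k$
nodes that maximizes $\prod_{j\in S}e^{h_j}\prod_{i<j\in S}|z_i-z_j|$. Approximate
versions are usually computed by greedy elimination \cite{BDSV}, which makes $k$
passes over the nodes. We need the following local optimality property.

\begin{theorem}\label{thm:select}
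Given the nodes, integers $h_i$ with $|h_i|\le2^{4p}$, and $1\le k<n$, a randomized
algorithm running in time $n\,p^{O(1)}$ finds, with probability at least $1-2^{-p-1}$,
a set $S$ of $k$ indices such that
\begin{equation}\label{fekete}
U_i(\mathbf 1_S)\le U_j(\mathbf 1_S)+O(p)\qquad\text{for all }i\notin S,\ j\in S.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:select}. If $L_j$ is the Lagrange basis polynomial of
$j\in S$ and $i\notin S$, then $e^{h_i-h_j}|L_j(z_i)|=e^{U_i-U_j}/|z_i-z_j|$. So
\eqref{fekete} bounds the weighted Lebesgue constant of $S$ on the nodes by
$2^{O(p)}$. This is polynomial in $n$ when $p=O(\log n)$.

The second problem is polynomial regression. On real nodes, the standard methods
based on orthogonalization take $O(nk)$ operations for degree $k$ \cite{Reichel}. For
weights $\omega_i>0$, write $\|b\|_\omega^2=\sum_i\omega_i^2|b_i|^2$, and identify a
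polynomial with the vector of its values.

\begin{theorem}\label{thm:ls}
Suppose the nodes are real. Let $\omega_i>0$ and $b_i$ be real $p$-bit floats, let
$1\le k<n$, and let $q$ minimize $\|q-b\|_\omega$ among polynomials of degree less than
$k$. A randomized algorithm running in time $n\,p^{O(1)}$ finds, with probability at
least $1-2^{-p}$, a polynomial $\hat q$ of degree less than $k$, in Lagrange form, with
\[ \|\hat q-q\|_\omega\le2^{-p}\|b\|_\omega. \]
\end{theorem}

This is a forward error bound, and it contains no condition number. The proof is in
Section~\ref{sec:ls}.

\section{The well-scaled case}\label{sec:scaled}

\begin{proposition}\label{prop:solve}
Let $P\ge p$. Let $G,H\in\C^{n\times2}$ and $b\in\C^n$ have norm at most $2^P$, and
suppose $G_i\cdot H_i=0$ for all $i$. Define $M$ by
\[
M_{ii}=1,\qquad M_{ij}=\frac{G_i\cdot H_j}{z_i-z_j}\quad(i\ne j).
\]
Suppose every leading principal submatrix of $M$ has an inverse of norm at most $2^P$.
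Then, from $O(P)$-bit approximations of $G,H,b$, we can compute $M^{-1}b$ with error at
most $2^{-P}$ in time $nP^{O(1)}$.
\end{proposition}

\begin{proof}
\emph{Absorbing the diagonal.} Let $\eta=2^{-O(P)}$ be a small power of two, and write
\[ C(G,H)_{ij}=\frac{G_i\cdot H_j}{z_i-z_j-\eta}. \]
Append to $G$ a column with all entries $-\eta$, and to $H$ a column of ones. Now
$C=C(G,H)$ has unit diagonal, and $C_{ij}-M_{ij}=\eta(M_{ij}-1)/(z_i-z_j-\eta)$ for
$i\ne j$. Choose $\eta$, and then round the generators to $O(P)$ bits, so that
$\|C-M\|\le2^{-4P-4}$. The leading principal submatrices of $C$ then have inverses of
norm at most $2^{P+1}$, and $\|C^{-1}b-M^{-1}b\|\le2^{-P-3}$.

\emph{The recursion.} With $Z=\diag(z_i)$ we have
\begin{equation}\label{disp}
ZC-C(Z+\eta)=GH\tr.
\end{equation}
Put $X=C^{-1}G$ and $Y=(C\tr)^{-1}H$. Multiplying \eqref{disp} by $C^{-1}$ on both sides
gives
\begin{equation}\label{inverse}
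(C^{-1})_{ij}=\frac{X_i\cdot Y_j}{z_j-z_i-\eta}.
\end{equation}
So Lemma~\ref{lem:fmm} applies $C^{-1}$ to a vector once $X$ and $Y$ are known.

To find them, split the indices into two halves, and recursively compute $X_1,Y_1$ from
$G_1,H_1$. The Schur complement of $C_{11}$ is $C(G',H')$, where
\[ G'=G_2-C_{21}X_1,\qquad H'=H_2-C_{12}\tr Y_1. \]
To see this, multiply \eqref{disp} on the left by the block row $(-C_{21}C_{11}^{-1},I)$
and on the right by the block column $(-C_{11}^{-1}C_{12};I)$. Recursively compute
$X',Y'$ from $G',H'$, and return
\[
X=\begin{pmatrix}X_1-C_{11}^{-1}C_{12}X'\\X'\end{pmatrix},\qquad
Y=\begin{pmatrix}Y_1-(C_{11}\tr)^{-1}C_{21}\tr Y'\\Y'\end{pmatrix}.
\]
By \eqref{inverse}, each call uses Lemma~\ref{lem:fmm} a bounded number of times. A
call on one index is a division. The depth is $D=\lceil\log_2n\rceil\le2p$.

\emph{Errors.} Given an input $(G,H)$ and an interval $J$ of its indices, eliminate
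the indices before $J$ as above, and discard those after $J$. Call the resulting
generators $G^J,H^J$. Say that the input is \emph{$L$-tame} if, for every $J$, the
matrices $G^J$, $H^J$ and $C(G^J,H^J)^{-1}$ exist and have norm at most $L$. We only use
$L\ge\max(n,1/\eta)$. Eliminating in two stages is the same as eliminating in one, so
every $(G^J,H^J)$ is then $L$-tame as well.

The matrix $C(G^J,H^J)^{-1}$ is a block of the inverse of a leading principal submatrix
of $C$. The matrices $G^J,H^J$ are expressions of bounded length in such an inverse and
in blocks of $C,G,H$. This has two consequences. First, our input is $L_0$-tame for
some $L_0=2^{O(P)}$. Second, there is an absolute constant $c$ with the following
property. If an $L$-tame input changes by $\varepsilon\le L^{-c}$, then all these
matrices, and also $X$ and $Y$, change by at most $L^c\varepsilon$. In particular, the
changed input is $(L+1)$-tame.

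Let $L=L_0+D$, and carry out each matrix operation with absolute error $\varepsilon$.
Let $c'$ be a large constant, and suppose $L^{c'(D+1)}\varepsilon\le1$. We claim that a
call at depth $d$ on an $(L_0+d)$-tame input has error at most
$\varepsilon_d=L^{c'(D-d+1)}\varepsilon$, measured against the exact answer for the
input that it receives.

This is clear for one index. Otherwise, by induction, the first recursive call has
error at most $\varepsilon_{d+1}$. Hence $G',H'$ are computed with error
$L^{O(1)}\varepsilon_{d+1}\le L^{-c}$, and the computed pair is $(L_0+d+1)$-tame. The
second call returns the exact answer for that pair up to $\varepsilon_{d+1}$, and that
answer is within $L^{O(1)}\varepsilon_{d+1}$ of $X',Y'$. The final formulas lose one
more factor $L^{O(1)}$. None of these exponents depends on $c'$, so the claim follows.

Thus $\log(1/\varepsilon)=O(Pp)$ suffices, and each level of the recursion takes time
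$nP^{O(1)}$.
\end{proof}

\section{The main algorithm}

\subsection{Overview}\label{sec:overview}

Partition the indices into $S$, $T$ and $\{o\}$, with $|S|=k$ and $|T|=m$. Put
$d_i=z_i-z_o$ and $c=y_o\ell_S(z_o)/\ell_T(z_o)$. Every pair of polynomials of the
allowed degrees has a unique representation $v=\ell_Sf$, $u=c\,\ell_Tg$, where
\[
f(z)=\alpha+(z-z_o)\sum_{j\in S}\frac{t_j}{z-z_j},\qquad
g(z)=\beta+(z-z_o)\sum_{i\in T}\frac{t_i}{z_i-z}.
\]
Indeed, the parameters $\alpha,\beta,t$ are the rescaled Lagrange data:
\begin{equation}\label{lagrange}
\begin{aligned}
v(z_o)&=\ell_S(z_o)\alpha, & v(z_j)&=\ell_S'(z_j)d_jt_j &&(j\in S),\\
u(z_o)&=c\,\ell_T(z_o)\beta,\quad & u(z_i)&=-c\,\ell_T'(z_i)d_it_i &&(i\in T).
\end{aligned}
\end{equation}

\begin{definition}[The quantities $A$, $b$, $w$, $\varphi$]\label{def:system}
These are indexed by $S\cup T$. For $i\in T$ and $j\in S$, set
\begin{gather*}
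A_{ij}=A_{ji}=\frac1{z_i-z_j},\qquad b_i=\frac{\alpha}{d_i},\qquad b_j=\frac{\beta}{d_j},\\
w_i=-\frac{y_i\ell_S(z_i)}{c\,\ell_T'(z_i)},\qquad
w_j=\frac{c\,\ell_T(z_j)}{y_j\ell_S'(z_j)}.
\end{gather*}
The other entries of $A$ are zero. Let $\varphi=b+At$.
\end{definition}

Then $f(z_i)=d_i\varphi_i$ for $i\in T$, and $g(z_j)=d_j\varphi_j$ for $j\in S$. If
$\alpha$ and all entries of $t$ and $\varphi$ are nonzero, $v$ vanishes at no node, and
$r=u/v$ satisfies
\begin{equation}\label{ratios}
\frac{r(z_o)}{y_o}=\frac\beta\alpha,\qquad
\frac{r(z_i)}{y_i}=\frac{t_i}{w_i\varphi_i}\ \ (i\in T),\qquad
\frac{r(z_j)}{y_j}=\frac{w_j\varphi_j}{t_j}\ \ (j\in S).
\end{equation}
So we want $\alpha=\beta$ and $t=W\varphi$, where $W=\diag(w_i)$. This leads to the
system $(I-AW)\varphi=b$, which has the form required in Proposition~\ref{prop:solve}.

Three things are needed. The $w_i$ must not be large, and we achieve this by choosing
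the partition with Theorem~\ref{thm:select}. The leading submatrices must be well
conditioned. Finally, no $\varphi_i$ may be tiny, since \eqref{ratios} involves its
relative error. We obtain the last two properties by perturbing the values at random.

\subsection{Selecting the nodes}\label{sec:select}

To prove Theorem~\ref{thm:select}, we first select a fractional set of nodes and then
round it. Let $c_0=\frac14+\ln4$, and define
\[
E(x)=c_0\sum_ix_i^2-\sum_{i\ne j}x_ix_j\ln|z_i-z_j|,\qquad
\Phi(x)=\tfrac12E(x)-\sum_ih_ix_i.
\]
Note that $\partial_i\Phi(x)=c_0x_i-U_i(x)$. We minimize $\Phi$ over
\[ \mathcal K=\Bigl\{x\in[0,1]^n:\sum_ix_i=k\Bigr\}. \]
At each step we replace $E$ by a form that can be minimized on a tree. For a shift
$s$, let $E_{s,l}(x)=\sum_Qx(Q)^2$, summed over the cells of level $l$, and let
$E_s=\sum_{l=0}^pE_{s,l}$. Put $\Lambda=13(p+2)$.

\begin{lemma}\label{lem:compare}
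Suppose $\sum_ix_i=0$. Then $E(x)\le\Lambda E_s(x)$ for every shift $s$. For a
uniformly random shift, $\mathbb E\,E_s(x)\le\Lambda E(x)$.
\end{lemma}

\begin{proof}
Spread the mass $x_i$ uniformly over the disc of radius $\frac14$ about $z_i$. Let $\mu$
be the resulting density, and let $\psi$ be its convolution with $-\ln|z|$. By the mean
value property, two different discs of unit mass have mutual energy $-\ln|z_i-z_j|$.
The energy of one such disc with itself is $c_0$. Hence $E(x)=\int\psi\mu$. We have
$-\nabla^2\psi=2\pi\mu$. Since the total mass is zero, $\psi=O(|z|^{-1})$ and
$\nabla\psi=O(|z|^{-2})$ at infinity. Green's formula gives
\[ \|\nabla\psi\|_2^2=2\pi E(x). \]

For the first claim, view a cell as the union of the unit squares centred at its
lattice points. Let $\mu_l$ be obtained by averaging $\mu$ over each cell of level $l$,
and let $\mu_{-1}=\mu$. Then $\mu_{p+1}=0$. Let $\psi_Q$ be the mean of $\psi$ on $Q$.
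Summing the Poincar\'e inequality over the cells of level $l$, we get
\[
\int\psi\,(\mu_{l-1}-\mu_l)=\sum_Q\int_Q(\psi-\psi_Q)\,\mu_{l-1}
\le\frac{2^l}{\pi}\|\nabla\psi\|_2\,\|\mu_{l-1}\|_2.
\]
Here $\|\mu_l\|_2^2=4^{-l}E_{s,l}(x)$ for $l\ge0$, and
$\|\mu\|_2^2=\frac{16}\pi E_{s,0}(x)$. Adding these bounds for $0\le l\le p+1$ gives
\[
E(x)\le\|\nabla\psi\|_2\Bigl(E_{s,0}(x)^{1/2}+\sum_{l=0}^pE_{s,l}(x)^{1/2}\Bigr)
\le\sqrt{2\pi E(x)}\sqrt{2(p+2)E_s(x)}.
\]
So $E(x)\le4\pi(p+2)E_s(x)\le\Lambda E_s(x)$.

For the second claim, fix $l\le p$ and put $a=2^l$. Each square $Q$ of $a\times a$
lattice points is a cell with probability $a^{-2}$. Let $\chi_Q$ equal $1$ on the
concentric square of side $a-\frac12$, equal $0$ outside the concentric square of side
$a+\frac12$, and vary linearly across the frame $F_Q$ between them. Then
$x(Q)=\int\chi_Q\mu$. The frame has area $2a$, and $|\nabla\chi_Q|\le2$. Therefore
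\[
x(Q)^2=\Bigl(\frac1{2\pi}\int\nabla\chi_Q\cdot\nabla\psi\Bigr)^2
\le\frac{2a}{\pi^2}\int_{F_Q}|\nabla\psi|^2.
\]
A point lies in at most $4(a+1)\le8a$ frames. It follows that
\[
\mathbb E\,E_{s,l}(x)\le a^{-2}\cdot\frac{2a}{\pi^2}\cdot8a\cdot2\pi E(x)\le11E(x).
\]
Summing over $l$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $x\in\mathcal K$ and $a\in\R^n$ have $O(p)$-bit fixed-point entries, and let $s$ be
a shift. In time $n\,p^{O(1)}$ we can minimize $a\cdot\Delta+\frac12E_s(\Delta)$ subject
to $x+\Delta\in\mathcal K$, up to any prescribed additive error $2^{-O(p)}$.
\end{lemma}

\begin{proof}
For a cell $Q$ of level at most $p$, consider the terms of the objective that belong
to $Q$ and its descendants. Let $V_Q(t)$ be their minimum subject to $\Delta(Q)=t$ and
$-x_i\le\Delta_i\le1-x_i$. Above level $0$, the function $V_Q$ is $\frac12t^2$ plus the
min-plus convolution of the convex functions of the children of $Q$.

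We represent $V_Q$ by the function $\tau_Q(\lambda)$ giving the minimizer of
$V_Q(t)-\lambda t$. At a leaf $i$, this is $\lambda-a_i$ clamped to $[-x_i,1-x_i]$. At
any other cell, let $\sigma_Q$ be the sum of the functions $\tau$ of the children. The
optimality condition says that $\tau_Q(\lambda)$ is the unique solution of
\begin{equation}\label{response}
t=\sigma_Q(\lambda-t).
\end{equation}
So the graph of $\tau_Q$ is the image of the graph of $\sigma_Q$ under
$(\lambda,t)\mapsto(\lambda+t,t)$. By induction, $\tau_Q$ is nondecreasing,
$1$-Lipschitz and piecewise linear. It has at most $2|Q|$ breakpoints, all of size
$2^{O(p)}$, and is constant beyond them. We compute these functions by merging sorted
lists, with $O(n)$ operations per level.

At the root, which has level $p+1$, find $\lambda$ with $\sigma(\lambda)=0$ and pass it
to the children. A cell that receives $\lambda$ sets $\Delta(Q)=\tau_Q(\lambda)$ and
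passes on $\lambda-\Delta(Q)$. For any starting value $\lambda$, this produces the
minimizer over the box of $a\cdot\Delta+\frac12E_s(\Delta)-\lambda\sum\Delta_i$, and its
coordinates sum to $\sigma(\lambda)$. For our $\lambda$ it therefore solves the problem.

In finite precision, round the vertices of each graph down to a grid of step
$\varepsilon$, keeping one vertex for each abscissa. This preserves monotonicity and
changes a $1$-Lipschitz function by $O(\varepsilon)$. By monotonicity, a uniform error
in $\sigma_Q$ causes no larger an error in the solution of \eqref{response}. So errors
grow by a bounded factor per level, in both passes. We obtain, up to
$2^{O(p)}\varepsilon$, the minimizer for some $\lambda$ with $|\lambda|\le2^{O(p)}$ and
$|\sigma(\lambda)|\le2^{O(p)}\varepsilon$. Round it to the grid, clamp it to the box,
and correct its sum. The resulting objective value is within $2^{O(p)}\varepsilon$ of
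the optimum, so $\varepsilon=2^{-O(p)}$ suffices. The same grid can be used in
repeated applications.
\end{proof}

\begin{lemma}\label{lem:round}
Let $x\in[0,1]^n$ have $O(p)$-bit fixed-point entries. In time $n\,p^{O(1)}$ we can find
$x'\in[0,1]^n$ that has the same sum, has at most six fractional coordinates, agrees
with $x$ wherever $x$ is integral, and satisfies $|U_i(x')-U_i(x)|=O(p)$ for all $i$.
\end{lemma}

\begin{proof}
Attach to each node the vector of the six monomials of degree at most two in its real
and imaginary parts. Process the cells of levels $1,\dots,p$ in this order. While the
vectors of the fractional coordinates in a cell are linearly dependent, move $x$ along
a dependency until one more coordinate reaches $0$ or $1$.

Each cell starts with at most $24$ fractional coordinates and ends with at most six.
Its six moments do not change. They determine the surviving fractional coordinates by
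Cramer's rule, so all numbers remain rationals of $O(p)$ bits. It remains to bound the
potentials. Put $\Delta=x'-x$.

Fix a smooth radial function $\chi\colon\C\to[0,1]$ that is $1$ for $|z|\le1$ and $0$
for $|z|\ge2$. We claim that, for all $i$ and all $\rho\ge\frac12$,
\begin{equation}\label{bump}
\sum_j\Delta_j\,\chi\bigl((z_j-z_i)/\rho\bigr)=O(1).
\end{equation}
Consider a level with $2^l\le\rho$. It has $O((\rho/2^l)^2)$ cells that meet the
support. By Taylor's formula and the preservation of moments, the change made in each
of them contributes $O((2^l/\rho)^3)$. These levels contribute
$\sum_lO(2^l/\rho)=O(1)$ in total. Once they have been processed, only $O(1)$
fractional coordinates remain in the support. All later levels together change each
of these by at most $1$. This proves \eqref{bump}.

Now let $\kappa(z)=\int_{1/2}^{2^{p+1}}\chi(z/\rho)\,d\rho/\rho$. Then $\kappa(0)=O(p)$.
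For $1\le|z|\le2^{p+1}$ we have $\kappa(z)=c_p-\ln|z|$, where $c_p=O(p)$ does not depend
on $z$. Since $\sum_j\Delta_j=0$,
\[
U_i(x')-U_i(x)=\Delta_i\bigl(\kappa(0)-c_p\bigr)-\sum_j\Delta_j\kappa(z_j-z_i).
\]
Integrating \eqref{bump} shows that this is $O(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Start with any vertex $x$ of $\mathcal K$, and repeat the following step. Compute
$\nabla\Phi(x)$ by Lemma~\ref{lem:fmm}, and draw a new random shift $s$. Use
Lemma~\ref{lem:tree} to minimize
\[ \Psi_s(\Delta)=\nabla\Phi(x)\cdot\Delta+\tfrac\Lambda2E_s(\Delta) \]
subject to $x+\Delta\in\mathcal K$, with total additive error $\varepsilon$. Replace $x$
by $x+\Delta$.

Let $x^*$ minimize $\Phi$ on $\mathcal K$, and put $\Delta^*=x^*-x$ and
$\theta=\Lambda^{-2}$. The step $\theta\Delta^*$ is feasible and does not depend on $s$.
The first part of Lemma~\ref{lem:compare} gives
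\[
\Phi(x+\Delta)-\Phi(x)\le\Psi_s(\Delta)\le\Psi_s(\theta\Delta^*)+\varepsilon,
\]
and the second part gives
\[
\mathbb E\,\Psi_s(\theta\Delta^*)
\le\theta\,\nabla\Phi(x)\cdot\Delta^*+\tfrac12\theta^2\Lambda^2E(\Delta^*)
=\theta\bigl(\Phi(x^*)-\Phi(x)\bigr).
\]
So each step multiplies the expected gap $\Phi(x)-\Phi(x^*)$ by at most $1-\theta$ and
adds at most $\varepsilon$. The initial gap is $2^{O(p)}$. Put $\xi=1/(4n)$. With a
suitable $\varepsilon=2^{-O(p)}$, after $O(p^3)$ steps the expected gap is at most
$2^{-p-1}\xi$. By Markov's inequality, the gap is then at most $\xi$ with probability at
least $1-2^{-p-1}$. Assume that it is.

Suppose $i\ne j$, $x_i\le1-\xi$ and $x_j\ge\xi$. Moving mass $\xi$ from $j$ to $i$ is
feasible, so
\[ -\xi\le\xi\bigl(\partial_i\Phi(x)-\partial_j\Phi(x)\bigr)+O(p\xi^2). \]
Hence $U_i(x)\le U_j(x)+O(p)$ for all such pairs.

Set the coordinates below $\xi$ to $0$, and those above $1-\xi$ to $1$. The total change
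is less than $\frac14$. Then apply Lemma~\ref{lem:round}. The sum is still within
$\frac14$ of $k$, so the at most six fractional coordinates can be rounded to make the
sum exactly $k$. Call the result $\mathbf 1_S$. These three operations change every
potential by $O(p)$. If $i\notin S$ and $j\in S$, then before them we had $x_i\le1-\xi$
and $x_j\ge\xi$. This proves \eqref{fekete}. Each of the $O(p^3)$ steps, and the
rounding, takes time $n\,p^{O(1)}$.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

Let $\gamma=2^{-8p-5}$, and let $\Gamma$ be the set of the $2^{7p+3}$ multiples of
$\gamma$ in $[0,2^{-p-2})$. Let $P$ be a sufficiently large constant multiple of $p$.

\medskip\noindent\textsc{RationalInterpolation}$(z,y,m,k)$
\begin{enumerate}
\item Compute integers $h_i$ within $1$ of $\frac12\ln|y_i/\ell'(z_i)|$.
\item Choose $S$ by Theorem~\ref{thm:select}, or let $S=\emptyset$ if $k=0$. Choose
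$o\notin S$ so that $U_o(\mathbf 1_S)$ is within $1$ of the largest potential outside
$S$. Let $T$ consist of the remaining indices.
\item Draw $\delta_1,\dots,\delta_n$ independently and uniformly from $\Gamma$. With the
notation of Definition~\ref{def:system}, put
\[ \alpha=1,\qquad\beta=1+\delta_o,\qquad\tilde w_i=\frac{w_i}{1+\delta_i},\qquad
\widetilde W=\diag(\tilde w_i). \]
\item Solve $(I-A\widetilde W)\varphi=b$ with error $2^{-P}$, by
Proposition~\ref{prop:solve}.
\item Put $t_i=\tilde w_i\varphi_i$. Return the values \eqref{lagrange}, evaluated in
floating point with relative error $2^{-P}$.
\end{enumerate}

Many of the $\tilde w_i$ may underflow to zero in the fixed-point computation of
step~4. This is harmless. Step~5 uses their floating-point values again, and so
restores the relative accuracy of $t_i$.

\subsection{Technical lemmas}

\begin{theorem}\label{thm:accuracy}
Let the nodes be distinct Gaussian integers with both parts in $[0,2^p)$, let the
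$y_i$ be nonzero $p$-bit floats, and let $m+k=n-1$. With probability at least
$1-2^{-p}$, \textsc{RationalInterpolation} returns polynomials $u,v$ of degrees at most
$m,k$ that satisfy \eqref{goal} at every node.
\end{theorem}

We prove one lemma for each of the three requirements of Section~\ref{sec:overview}.

\begin{lemma}\label{lem:weights}
If $S$ satisfies \eqref{fekete}, then $|w_i|\le2^{O(p)}$ for all $i\in S\cup T$.
\end{lemma}
\begin{proof}
Write $U_i$ for the potential of $\mathbf 1_S$ computed with the unrounded $h_i$. This
changes it by at most $1$. From $\ell(z)=(z-z_o)\ell_S(z)\ell_T(z)$ we get
\[
e^{2U_o}=|c|,\qquad e^{2U_i}=\frac{|c\,w_i|}{|d_i|}\ \ (i\in T),\qquad
e^{2U_j}=\frac{|c|}{|w_jd_j|}\ \ (j\in S).
\]
The choice of $o$ gives $U_i\le U_o+O(1)$, and \eqref{fekete} gives $U_o\le U_j+O(p)$.
Finally, every $|d_i|$ with $i\ne o$ lies in $[1,2^{p+1}]$.
\end{proof}

We use one property of $\Gamma$. For any $a,a'\in\C$,
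\begin{equation}\label{anti}
|a+a'\delta|\ge\tfrac\gamma2|a'|\quad\text{for all but at most one }\delta\in\Gamma.
\end{equation}

\begin{lemma}\label{lem:random}
Except with probability $3n^3/|\Gamma|$, every leading principal submatrix of
$\widetilde W^{-1}-A$ has an inverse $R$, and $|R_{ij}|\le3\sqrt{|w_iw_j|}/\gamma$ for
all $i,j$.
\end{lemma}
\begin{proof}
Fix one submatrix. Its determinant $\Theta$ is a nonzero polynomial in the diagonal
entries $(1+\delta_i)/w_i$, and is affine in each of them. By the Schwartz--Zippel
lemma, $\Theta=0$ with probability at most $n/|\Gamma|$. Let $\partial_i$ denote the
derivative with respect to the $i$-th diagonal entry. Jacobi's formula for the minors
of an inverse gives
\[
R_{ii}=\frac{\partial_i\Theta}{\Theta},\qquad
R_{ii}R_{jj}-R_{ij}R_{ji}=\frac{\partial_i\partial_j\Theta}{\Theta}\quad(i\ne j).
\]
Condition on all the random variables but one, and apply \eqref{anti}. Each of the
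inequalities
\[
|\partial_i\Theta|\le\frac{2|w_i|}\gamma|\Theta|,\qquad
|\partial_i\partial_j\Theta|\le\frac{2|w_j|}\gamma|\partial_i\Theta|
\]
fails with probability at most $1/|\Gamma|$. If none fails, then
$|R_{ii}|\le2|w_i|/\gamma$ and $|R_{ij}R_{ji}|\le8|w_iw_j|/\gamma^2$. Since $A$ is
symmetric, $R_{ij}=R_{ji}$. A union bound over the submatrices finishes the proof.
\end{proof}

When the conclusions of both lemmas hold, the identity
\[ (I-A\widetilde W)^{-1}=I+A(\widetilde W^{-1}-A)^{-1}, \]
applied to each leading principal submatrix, shows that all these submatrices of
$I-A\widetilde W$ have inverses of norm $2^{O(p)}$.

\begin{lemma}\label{lem:lower}
Fix $S$, $o$ and the $\delta_i$ with $i\ne o$ so that the conclusions of
Lemmas~\ref{lem:weights} and~\ref{lem:random} hold. Except with probability $n/|\Gamma|$
over $\delta_o$, the exact solution in step~4 satisfies $|\varphi_i|\ge2^{-O(p)}$ for
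all $i$.
\end{lemma}
\begin{proof}
Let $\varphi^1$ and $\varphi^2$ be the solutions for $(\alpha,\beta)=(1,0)$ and $(0,1)$.
For $a=1,2$, let $t^a=\widetilde W\varphi^a$, and let $f_a,g_a$ be the corresponding
rational functions. All entries of $\varphi^a$ and $t^a$ are at most $2^{O(p)}$.

At $z_i$ with $i\in T$, the function $f_a$ is regular, and $g_a$ has at most a simple
pole, with residue $-d_it^a_i=-\tilde w_if_a(z_i)$. So the residue of $f_1g_2-f_2g_1$
there is zero. The same holds at $z_j$ with $j\in S$, where $f_a$ has residue
$\tilde w_jg_a(z_j)$. The function $f_1g_2-f_2g_1$ is bounded at infinity, so it is
constant. Evaluating at $z_o$ gives
\[ f_1g_2-f_2g_1=1. \]
Let $i\in T$, and let $g_a^\circ$ be $g_a$ with its polar part at $z_i$ removed. The
constant term of this identity at $z_i$ reads
\[
f_1\,(g_2^\circ+\tilde w_if_2')-f_2\,(g_1^\circ+\tilde w_if_1')=1,
\]
with everything evaluated at $z_i$. Both brackets are at most $2^{O(p)}$, because the
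other nodes are at distance at least $1$. As $f_a(z_i)=d_i\varphi^a_i$, we obtain
\[ \max(|\varphi^1_i|,|\varphi^2_i|)\ge2^{-O(p)}. \]
Exchanging $f$ and $g$ gives the same bound for indices in $S$.

Now $\varphi_i=\varphi^1_i+(1+\delta_o)\varphi^2_i$. If $|\varphi^1_i|\ge3|\varphi^2_i|$,
then $|\varphi_i|\ge|\varphi^1_i|/3$. Otherwise $|\varphi^2_i|\ge2^{-O(p)}$, and
\eqref{anti} gives $|\varphi_i|\ge\gamma|\varphi^2_i|/2$ for all but one value of
$\delta_o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
The integers of step~1 satisfy $|h_i|\le2^{4p}$, so Theorem~\ref{thm:select} applies.
Its conclusion and those of the three lemmas all hold, except with probability
\[ 2^{-p-1}+4n^3/|\Gamma|\le2^{-p}. \]
Assume that they hold. Take $G_i=(1,0)$ and $H_i=(0,\tilde w_i)$ for $i\in T$, and take
$G_j=(0,1)$ and $H_j=(-\tilde w_j,0)$ for $j\in S$. The matrix $M$ of
Proposition~\ref{prop:solve} is then $I-A\widetilde W$, and the hypotheses of that
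proposition hold when $P/p$ is large enough.

Let $\varphi$ and $t=\widetilde W\varphi$ be exact. By Lemma~\ref{lem:lower}, step~4
finds every $\varphi_i$ with relative error $2^{O(p)-P}$. The returned floats define
polynomials $u,v$. By \eqref{lagrange}, their exact parameters
$\hat\alpha,\hat\beta,\hat t_i$ differ from $\alpha,\beta,t_i$ by relative errors
$2^{O(p)-P}$. Since $\|t\|\le2^{O(p)}$, the vector $\hat\varphi=\hat b+A\hat t$ of these
polynomials is within $2^{O(p)-P}$ of $\varphi$. By Lemma~\ref{lem:lower} again, each of
its entries also has relative error $2^{O(p)-P}$. The implied constants do not depend
on $P$.

For large $P/p$, all these numbers are therefore nonzero, and \eqref{ratios} applies to
$u/v$. For the exact parameters, the ratios in \eqref{ratios} are
$(1+\delta_i)^{\pm1}$, which lie within $2^{-p-2}$ of $1$. For the returned parameters
they are multiplied by factors within $2^{O(p)-P}$ of $1$. This gives \eqref{goal}.
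\end{proof}

\section{Time complexity of the main algorithm}

\begin{theorem}\label{thm:time}
On the inputs of Theorem~\ref{thm:accuracy}, \textsc{RationalInterpolation} runs in time
$n\,p^{O(1)}$. Its output consists of the partition and of $n+1$ floats of $O(p)$ bits.
\end{theorem}
\begin{proof}
Steps 1, 3 and 5 need the products $\ell'(z_i)$ and the nonzero values of $\ell_S$,
$\ell_T$ at the nodes, as well as $\ell_S'$ on $S$ and $\ell_T'$ on $T$.
Lemma~\ref{lem:fmm} gives them to $O(P)$ bits. Their exponents are at most $2^{O(p)}$ in
absolute value, so they are $O(p)$-bit floats. The rest of these steps is $O(n)$
operations on such floats. Step~2 is covered by Theorem~\ref{thm:select} and
Lemma~\ref{lem:fmm}, and step~4 by Proposition~\ref{prop:solve}. A run that divides by
zero or exceeds these time bounds is stopped. This can happen only in the failure
event of Theorem~\ref{thm:accuracy}.
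\end{proof}

\section{Least squares}\label{sec:ls}

On real nodes the linear system has additional structure, and the data need not be
perturbed.

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We may assume $b\ne0$. Scale $b$ by a power of two so that the vector
$a=(\omega_ib_i)$ has norm between $\frac12$ and $2$. Apply Theorem~\ref{thm:select}
with $h_i$ within $1$ of $\ln\omega_i$, and let $T$ be the complement of $S$. Let $c$ be
a power of two within a constant factor of $\max_{i\in T}\omega_i|\ell_S(z_i)|$. For
$i\in T$ and $j\in S$, put
\[
\alpha_i=\frac{\omega_i\ell_S(z_i)}c,\qquad
\beta_j=\frac c{\omega_j\ell_S'(z_j)},\qquad
B_{ij}=\frac{\alpha_i\beta_j}{z_i-z_j}.
\]
Lemma~\ref{lem:fmm} computes the $\alpha_i$ and $\beta_j$. By \eqref{fekete}, they are at
most $2^{O(p)}$ in absolute value.

If a polynomial of degree less than $k$ has weighted values $x$ on $S$, then its
weighted values on $T$ are $Bx$. So we must minimize $\|x-a_S\|^2+\|Bx-a_T\|^2$. With
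$r=a_T-Bx$, the normal equations are
\[
\begin{pmatrix}I&-B\tr\\B&I\end{pmatrix}\begin{pmatrix}x\\r\end{pmatrix}
=\begin{pmatrix}a_S\\a_T\end{pmatrix}.
\]
This matrix is the identity plus a real skew-symmetric matrix. Hence each of its
principal submatrices has an inverse of norm at most $1$. It has the form required in
Proposition~\ref{prop:solve}, with $G_i=(\alpha_i,0)$, $H_i=(0,\alpha_i)$ on $T$, and
$G_j=(0,\beta_j)$, $H_j=(\beta_j,0)$ on $S$.

Compute $x$ with error $2^{-P}$, and return the values $\hat q(z_j)=x_j/\omega_j$ with
relative error $2^{-P}$. Then $\|\hat q-q\|_\omega=O\bigl((1+\|B\|)2^{-P}\bigr)$. This is
at most $2^{-p-1}$ for a suitable $P=O(p)$.
\end{proof}

\section{Discussion}

\subsection{Why the error is measured at the nodes}

An exact rational interpolant need not exist. No function of type $(1,1)$ takes the
values $1,1,2$, because such a function is either constant or injective. So we cannot
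in general ask for an approximation to the exact answer. Condition \eqref{goal} says
that the output is the exact answer for values that differ from the given ones at the
level of their rounding errors. Each value is compared with its own magnitude, however
small it is next to the others.

\subsection{Differences from stable multiplication}

For multiplication, the scaling is read off two convex hulls and one min-plus
convolution \cite{Bui}. For interpolation, every node interacts with every other
through the logarithmic kernel. Lemma~\ref{lem:compare} is what allows us to return to
min-plus convolutions, now arranged along a tree and repeated $O(p^3)$ times.

Our result is weaker than the one for multiplication in four respects. The algorithm
is randomized. Its cost is polynomial in $p$ rather than nearly linear, and we have not
tried to reduce the exponent. The output is in a Lagrange basis chosen by the
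algorithm, not in the monomial basis. Finally, only the values and weights may have
large exponents: floating-point nodes whose exponents span a range $e$ count as
fixed-point numbers of $p+e+O(1)$ bits.

We do not know whether Theorem~\ref{thm:ls} extends to complex nodes.
Theorem~\ref{thm:select} still gives a good basis there, but the normal equations
involve both $z_i$ and $\bar z_i$, and Proposition~\ref{prop:solve} no longer applies.

\begin{thebibliography}{99}\small
\bibitem{AM} M. Aizenman and S. Molchanov. Localization at large disorder and at extreme
energies: an elementary derivation. \emph{Comm. Math. Phys.} 157, 1993.
\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling
salesman and other geometric problems. \emph{J. ACM} 45, 1998.
\bibitem{BKMM} J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin and P. D. Miller.
\emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}. Princeton University
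Press, 2007.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}
3, 1981.
\bibitem{Borodin} A. Borodin. Riemann--Hilbert problem and the discrete Bessel kernel.
\emph{Int. Math. Res. Not.}, 2000.
\bibitem{BDSV} L. Bos, S. De Marchi, A. Sommariva and M. Vianello. Computing multivariate
Fekete and Leja points by numerical linear algebra. \emph{SIAM J. Numer. Anal.} 48, 2010.
\bibitem{BZ} R. P. Brent and P. Zimmermann. \emph{Modern Computer Arithmetic}. Cambridge
University Press, 2010.
\bibitem{Bui} H. D. Bui. Faster stable numerical polynomial multiplication.
arXiv:2610.00387, 2026.
\bibitem{CGSXZ} S. Chandrasekaran, M. Gu, X. Sun, J. Xia and J. Zhu. A superfast algorithm
for Toeplitz systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.} 29, 2007.
\bibitem{CPW} L. Chen, R. Peng and D. Wang. 2-norm flow diffusion in near-linear time.
\emph{FOCS}, 2021.
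\bibitem{DDH} J. Demmel, I. Dumitriu and O. Holtz. Fast linear algebra is stable.
\emph{Numer. Math.} 108, 2007.
\bibitem{DS} P. D. Dragnev and E. B. Saff. Constrained energy problems with applications to
orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.} 72, 1997.
\bibitem{GG} J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}, third edition.
Cambridge University Press, 2013.
\bibitem{GKO} I. Gohberg, T. Kailath and V. Olshevsky. Fast Gaussian elimination with partial
pivoting for matrices with displacement structure. \emph{Math. Comp.} 64, 1995.
\bibitem{GR} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations.
\emph{J. Comput. Phys.} 73, 1987.
\bibitem{vdH} J. van der Hoeven. Making fast multiplication of polynomials numerically
stable. Technical Report 2008-02, Universit\'e Paris-Sud, 2008.
\bibitem{IM} R. Imbach and G. Moroz. Fast evaluation and root finding for polynomials with
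floating-point coefficients. \emph{ISSAC}, 2023. arXiv:2302.06244.
\bibitem{JM} C.-P. Jeannerod and C. Mouilleron. Computing specified generators of structured
matrix inverses. \emph{ISSAC}, 2010.
\bibitem{Moroz} G. Moroz. New data structure for univariate polynomial approximation and
applications to root isolation, numerical multipoint evaluation, and other problems.
\emph{FOCS}, 2021. arXiv:2106.02505.
\bibitem{OP} V. Olshevsky and V. Y. Pan. A unified superfast algorithm for boundary rational
tangential interpolation problems and for inversion and factorization of dense structured
matrices. \emph{FOCS}, 1998.
\bibitem{PGD} R. Pach\'on, P. Gonnet and J. van Deun. Fast and stable rational interpolation
in roots of unity and Chebyshev points. \emph{SIAM J. Numer. Anal.} 50, 2012.
\bibitem{Pan} V. Y. Pan. Fast approximate computations with Cauchy matrices and polynomials.
arXiv:1506.02285, 2015.
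\bibitem{PT} V. Y. Pan and E. P. Tsigaridas. Nearly optimal computations with structured
matrices. arXiv:1404.4768, 2014.
\bibitem{Rakh} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the
extremal polynomials of a discrete variable. \emph{Sb. Math.} 187, 1996.
\bibitem{Reichel} L. Reichel. Fast QR decomposition of Vandermonde-like matrices and
polynomial least squares approximation. \emph{SIAM J. Matrix Anal. Appl.} 12, 1991.
\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition
numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{TTO} A. Townsend, T. Trogdon and S. Olver. Fast computation of Gauss quadrature
nodes and weights on the whole real line. \emph{IMA J. Numer. Anal.} 36, 2016.
\end{thebibliography}

\end{document}
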